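# Goodness for Quantization Suffices for the Random Coding Exponent of the Modulo-Lattice Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulo-lattice channel is known to attain the random coding exponent of the additive white Gaussian noise (AWGN) channel when its shaping lattice is good for covering. It is shown that, with power averaged over the dither, goodness for quantization suffices. The reason is geometric. For any sequence of lattices that is good for quantization and any $0<\xi<1$, the energy of the dither exceeds $1+\xi$ times its mean with probability at most $((1-\xi)/(1+\xi))^{n-o(n)}$. Moreover, the covering radius is asymptotically at most $\sqrt2$ times the effective radius. It is further shown that, under the same power constraint and as the rate tends to zero, certain lattices that are good in neither sense approach the AWGN exponent $\mathrm{SNR}/4$.

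## I. Introduction

The error exponent of the AWGN channel above the critical rate was determined by Shannon [1], using codewords drawn from a sphere. Gallager [2] later obtained it by analytic means. The input distribution matters in both derivations. An i.i.d. Gaussian codebook achieves capacity, but the fluctuations in the energy of its codewords reduce the exponent.

Erez and Zamir [3] achieved capacity with lattice decoding by converting the AWGN channel into a modulo-lattice (mod-$\Lambda$) channel. Its noise is a mixture of Gaussian noise and a dither that is uniform over the Voronoi region of a shaping lattice $\Lambda$. Liu, Moulin and Koetter [4] showed that a rate-dependent scaling recovers the AWGN random coding exponent. Swannack, Erez and Wornell [5] explained this scaling by a sphere tangent to Shannon's cone, and improved the bound at low rates by expurgation.

All three analyses take $\Lambda$ to be good for covering, so that the dither may be treated as spherical. This property implies goodness for quantization [6]. Ordentlich and Erez [7] showed that the latter is enough for capacity, by proving that the dither has excess energy with vanishing probability. An error exponent requires control of exponentially rare events, and it is stated in [5, Sec. IV], without proof, that goodness for quantization is then insufficient.

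We ask whether the covering condition is really needed, and find that it is not. With power averaged over the dither, every sequence of lattices that is good for quantization attains the exponents of [4] and [5]. More generally, a small shaping loss $\ell$ costs at most a shift of $\ell$ in rate and $O(\sqrt\ell)$ in exponent. The result applies, for example, to the polar lattices shown in [8] to be good for quantization. When $\mathrm{SNR}\le17$, the random coding exponent is also attained under a hard power constraint, by clipping.

The main step is an exponential tail bound for the dither that depends only on the normalized second moment of the lattice. This bound fails for general convex bodies. It also shows that a good quantizer has covering radius asymptotically at most $\sqrt2$ times its effective radius. The best earlier constant known to us is $\sqrt3$, which follows from Magazinov's inequality for arbitrary lattices [9]. We do not know whether the true constant is $1$, that is, whether the two notions of goodness coincide.

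The proof follows Marton's method of deriving tail bounds from transportation inequalities [10]. It uses Talagrand's inequality [11], the heat flow argument of Otto and Villani [12], and the concavity of entropy power [13], [14]. We combine these with discrete Gaussian rounding, whose moments were studied in [15], [16].

Finally, we consider what can be gained by giving up both kinds of goodness. With power again averaged over the dither, shaping by the root lattices $A_{q-1}$ gives exponents that approach $\mathrm{SNR}/4$ as the rate tends to zero. This is the zero-rate exponent of the AWGN channel, and it exceeds the bound of [5] at every SNR.

## II. The Modulo-Lattice Channel: Shaping Loss and Error Exponent

We normalize the signal power to one and write $S$ for the SNR. The channel is
$$\mathbf y=\mathbf x+\mathbf z,\qquad \mathbf z\sim N(0,S^{-1}I_n),\tag{1}$$
with capacity $C=\frac12\log(1+S)$. Logarithms are natural.

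Let $\Lambda\subset\mathbb R^n$ be a lattice with Voronoi region $\mathcal V$, and let $\mathbf u$ be uniform over $\mathcal V$. Shaping lattices are always scaled to unit second moment, $\mathbb E\|\mathbf u\|^2=n$. The normalized second moment is then $G(\Lambda)=\operatorname{vol}(\mathcal V)^{-2/n}$. The *shaping loss* $\ell(\Lambda)=\frac12\log(2\pi eG(\Lambda))$ is positive and satisfies
$$\operatorname{vol}(\mathcal V)=(2\pi e)^{n/2}e^{-n\ell(\Lambda)}.\tag{2}$$
The covering radius $r_{\rm cov}$ is the largest norm of a point of $\mathcal V$. The effective radius $r_{\rm eff}$ is the radius of a ball with the volume of $\mathcal V$. A sequence $\{\Lambda_n\}$ is *good for quantization* if $\ell(\Lambda_n)\to0$, in which case $r_{\rm eff}/\sqrt n\to1$. It is *good for covering* if $r_{\rm cov}/r_{\rm eff}\to1$.

A nested lattice code is given by a lattice $\Lambda_c\supset\Lambda$ and has rate $\frac1n\log|\Lambda_c/\Lambda|$. To convey the coset of $\mathbf c\in\Lambda_c$, the transmitter sends $\mathbf x=[\mathbf c-\mathbf d]\bmod\Lambda$, where the shared dither $\mathbf d$ is uniform over $\mathcal V$. For every message $\mathbf x$ is uniform over $\mathcal V$, so its power, averaged over the dither, is one.

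The receiver forms $\alpha\mathbf y+\mathbf d$, which equals $\mathbf c+\mathbf w$ modulo $\Lambda$, with
$$\mathbf w=\alpha\mathbf z-(1-\alpha)\mathbf x.\tag{3}$$
This is the channel of [5] multiplied by $\alpha$. The *closest coset decoder* finds the nearest point of $\Lambda_c$ and reduces it modulo $\Lambda$. It errs only if
$$\|\mathbf w-\mathbf v\|\le\|\mathbf w\|\quad\text{for some }\mathbf v\in\Lambda_c\setminus\Lambda.\tag{4}$$
An exponent $E$ is *attained* at rate $R$ if some sequence of codes of rate at least $R$, with suitable scalings, has $\liminf-\frac1n\log P_e\ge E$ under this decoder.

The known exponents are conveniently described by one parameter $b>0$. Let $\kappa=1+b$ and
$$\alpha=\frac S{\kappa+S},\qquad s=\frac{\kappa^2+bS}{\kappa(\kappa+S)},\qquad \rho=\frac{b(\kappa+S)}\kappa,\qquad R_b=-\tfrac12\log s.\tag{5}$$
As $b$ increases, $\rho$ increases and $R_b$ decreases from $C$ to $0$. The sphere-packing exponent is
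$$E_{\rm sp}(R_b)=\frac\rho2-\Psi(b),\qquad \Psi(b)=\frac b2+\frac12\log\Big(1+\frac{bS}{\kappa^2}\Big).\tag{6}$$
This is the parametrization of [5, Sec. VI] with $K=\kappa/S$, and $\alpha$ is the scaling that defines the tangent sphere at rate $R_b$.

The critical rate is $R_{\rm crit}=R_{b_c}$, where $b_c\in(0,1)$ solves $b^2+bS=1$, or equivalently $\rho=1$. The random coding exponent $E_r(R)$ equals $E_{\rm sp}(R)$ above $R_{\rm crit}$ and $E_{\rm sp}(R_{\rm crit})+R_{\rm crit}-R$ below it. With $R_{\rm II}=\max\{0,R_{\rm crit}-\frac12\log2\}$, define the continuous function
$$E_{\rm II}(R)=\begin{cases}\frac S8e^{-2R}-\frac12\log\big(1-\frac14e^{-2R}\big),&0\le R<R_{\rm II},\\[2pt] E_r(R),&R_{\rm II}\le R\le C.\end{cases}\tag{7}$$
The result that we extend is the following. It is not used in our proofs.

**Proposition 1** ([4], [5])**.** *If $\{\Lambda_n\}$ is good for covering and quantization, the error exponent of the mod-$\Lambda$ channel is at least $E_{\rm II}(R)$ for $0<R<C$.*

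## III. Geometric Derivation of the Tail of the Dither

Fix a lattice with $\ell(\Lambda)\le\ell$, and set
$$\epsilon=\sqrt{2\ell},\qquad \gamma=\sqrt\epsilon+2\epsilon.$$
Let $m$ be the uniform distribution on the torus $\mathbb T=\mathbb R^n/\Lambda$, and let $f(y)$ be the squared distance from $y$ to $\Lambda$. Then $\|\mathbf u\|^2$ is distributed as $f$ under $m$.

We describe a rare event by a distribution $\nu$ on $\mathbb T$, and measure its rarity by the relative entropy $D(\nu)=D(\nu\|m)$. We first show that $\nu$ can be reached from $m$ by a short displacement. We then show that such a displacement raises the mean of $f$ by little more than its squared length.

### A. Transport to the Uniform Distribution

Let $W$ be the quadratic Wasserstein metric on $\mathbb T$. Thus $W(\nu,\nu')^2$ is the least value of $\mathbb E\|\mathbf v\|^2$ over random pairs $(y,\mathbf v)\in\mathbb T\times\mathbb R^n$ with $y\sim\nu$ and $y+\mathbf v\sim\nu'$.

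Let $\nu_t$ be the result of adding independent $N(0,tI_n)$ noise to a point drawn from $\nu$. In Appendix I it is shown that
$$W(\nu,\nu_1)^2\le n\tanh\frac{D(\nu)}{2n},\tag{8}$$
with the convention $\tanh\infty=1$. To compare $\nu_1$ with $m$ we recall the following inequality.

**Proposition 2** ([11])**.** *A random vector $\mathbf a$ whose law has relative entropy $D$ with respect to $N(0,I_n)$ can be coupled with $\mathbf g\sim N(0,I_n)$ so that $\mathbb E\|\mathbf a-\mathbf g\|^2\le2D$.*

By (2), the relative entropy of $\mathbf u$ with respect to $N(0,I_n)$ is $n\ell(\Lambda)$, as noted in [6]. We may therefore couple $\mathbf u$ and $\mathbf g$ with $\mathbb E\|\mathbf u-\mathbf g\|^2\le n\epsilon^2$.

Draw $y\sim\nu$ independently of this pair. Then $y+\mathbf g\sim\nu_1$, while $y+\mathbf u\sim m$ because $\mathcal V$ tiles space. Hence $W(\nu_1,m)\le\sqrt n\,\epsilon$. The triangle inequality gives our first lemma.

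**Lemma 1.** *For every distribution $\nu$ on $\mathbb T$,*
$$W(\nu,m)\le\sqrt n\Big(\epsilon+\sqrt{\tanh(D(\nu)/2n)}\Big).$$

### B. Nearly Unbiased Rounding

If $\mathbf e$ is the shortest vector in $y+\Lambda$, then $f(y+\mathbf v)\le\|\mathbf e+\mathbf v\|^2$. This is too weak for our purpose, because $\mathbf v$ may be aligned with $\mathbf e$. We avoid the alignment by choosing $\mathbf e$ at random.

Given $y$ and $t>0$, draw $\mathbf e\in y+\Lambda$ with probability proportional to $\exp(-\|\mathbf e\|^2/2t)$. Let $\bar{\mathbf e}_t(y)$ be its mean, and let $V_t(y)=\mathbb E\|\mathbf e-\bar{\mathbf e}_t(y)\|^2$. Since $\mathbf e+\mathbf v\in y+\mathbf v+\Lambda$, we have for every $y$ and $\mathbf v$
$$f(y+\mathbf v)\le\mathbb E\|\mathbf e+\mathbf v\|^2=V_t(y)+\|\bar{\mathbf e}_t(y)+\mathbf v\|^2.\tag{9}$$

Both $V_t$ and $\bar{\mathbf e}_t$ can be read from the periodic Gaussian
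$$\theta_t(y)=\operatorname{vol}(\mathcal V)\,(2\pi t)^{-n/2}\sum_{\mathbf e\in y+\Lambda}e^{-\|\mathbf e\|^2/2t}.$$
This is a smooth positive density with respect to $m$, and it satisfies $\partial_t\theta_t=\frac12\Delta\theta_t$. Differentiation gives
$$\nabla\log\theta_t=-\frac{\bar{\mathbf e}_t}t,\qquad \Delta\log\theta_t=\frac{V_t}{t^2}-\frac nt.$$
A Laplacian integrates to zero over the torus, so
$$\int V_t\,dm=nt.\tag{10}$$

To bound the bias, let $\Phi(t)=-\int\log\theta_t\,dm$. Jensen's inequality gives $\Phi(t)\ge0$. Keeping only the largest term of $\theta_1$ gives
$$\Phi(1)\le-\log\operatorname{vol}(\mathcal V)+\tfrac n2\log2\pi+\tfrac12\int f\,dm=n\ell(\Lambda).$$
Since $\Delta\theta_t/\theta_t=\Delta\log\theta_t+\|\nabla\log\theta_t\|^2$, we also have
$$\Phi'(t)=-\frac1{2t^2}\int\|\bar{\mathbf e}_t\|^2dm.$$
It follows that
$$\int_1^{1+\epsilon}t^{-2}\int\|\bar{\mathbf e}_t\|^2\,dm\,dt\le2\Phi(1)\le n\epsilon^2.$$
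As $\int_1^{1+\epsilon}t^{-2}dt=\epsilon/(1+\epsilon)$, some $t\in[1,1+\epsilon]$ satisfies
$$\int\|\bar{\mathbf e}_t\|^2dm\le n\epsilon(1+\epsilon)\le n(\sqrt\epsilon+\epsilon)^2.\tag{11}$$

Fix this $t$, and average (9) over an optimal pair with $y\sim m$ and $y+\mathbf v\sim\nu$. By (10), (11) and Minkowski's inequality we obtain the second lemma.

**Lemma 2.** *For every distribution $\nu$ on $\mathbb T$,*
$$\int f\,d\nu\le n(1+\epsilon)+\big(\sqrt n(\sqrt\epsilon+\epsilon)+W(\nu,m)\big)^2.$$

### C. The Tail Bound

Together, the two lemmas give
$$\frac1n\int f\,d\nu\le1+\epsilon+\Big(\gamma+\sqrt{\tanh(D(\nu)/2n)}\Big)^2.\tag{12}$$
Three choices of $\nu$ lead to the following theorem.

**Theorem 1.** *Let $\Lambda\subset\mathbb R^n$ be any lattice with unit second moment and shaping loss at most $\ell$. For $0\le\xi<1$ and $0<b<4$,*
$$\mathbb P\Big(\tfrac1n\|\mathbf u\|^2>1+\epsilon+(\gamma+\sqrt\xi)^2\Big)\le\Big(\frac{1-\xi}{1+\xi}\Big)^n,\tag{13}$$
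$$\frac1n\log\mathbb E\,e^{b\|\mathbf u\|^2/2}\le\frac b2\Big(1+\epsilon+\frac{4\gamma^2}{4-b}\Big),\tag{14}$$
$$r_{\rm cov}^2\le n\big(1+\epsilon+(1+\gamma)^2\big).\tag{15}$$

*Proof.* Suppose that the event in (13) has probability $P>0$, and let $\nu$ be $m$ conditioned on it. Then $D(\nu)=-\log P$, and (12) forces $\tanh(D(\nu)/2n)>\xi$. This gives (13).

For (14), let $\nu$ have density proportional to $e^{bf/2}$, and put $x=\sqrt{D(\nu)/2n}$. The left side of (14) equals $\frac b{2n}\int f\,d\nu-2x^2$. Now apply (12), the bound $\tanh x^2\le x^2$, and
$$(\gamma+x)^2\le\frac{\gamma^2}{1-b/4}+\frac{x^2}{b/4}.$$

For (15), let $\nu$ be a point mass at a maximizer of $f$. ∎

When $\ell\to0$, both $\epsilon$ and $\gamma$ vanish.

**Corollary 1.** *If $\{\Lambda_n\}$ is good for quantization, then for $0<\xi<1$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\|\mathbf u\|^2\ge(1+\xi)n\big)\le-\log\frac{1+\xi}{1-\xi}.$$
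*Moreover, $\limsup r_{\rm cov}/r_{\rm eff}\le\sqrt2$.*

This tail exponent has slope $2$ at $\xi=0$. The corresponding exponent for a Gaussian vector, $\frac12(\xi-\log(1+\xi))$, has slope zero.

Convexity alone would not give Theorem 1. Consider the convex hull of the ball of radius $\sqrt n$ and two opposite points of norm $5\sqrt n$. Its part outside the ball lies in a cylinder of length $10\sqrt n$ and radius $\sqrt{24n/25}$, and so has an exponentially small share of the volume. Its normalized second moment therefore tends to $1/(2\pi e)$. Yet the body contains a ball of radius $\sqrt n/2$ whose points all have energy at least $4n$. That ball has probability $2^{-n}(1-o(1))$, which violates (13), (15), and (14) at $b=1$.

## IV. Error Exponents Without the Covering Condition

We now show that (14) is all that the error analysis requires of the dither. For $b\le1$ its right side is at most $b/2+\eta$, where
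$$\eta=\eta(\ell)=\frac\epsilon2+\frac{2\gamma^2}3.$$
Note that $\eta=O(\sqrt\ell)$ as $\ell\to0$.

### A. Leaving the Tangent Sphere

For $\mathbf g\sim N(0,\tau I_n)$, a fixed vector $\mathbf a$, and $c\tau<1$,
$$\mathbb E\,e^{c\|\mathbf a+\mathbf g\|^2/2}=(1-c\tau)^{-n/2}\exp\frac{c\|\mathbf a\|^2}{2(1-c\tau)}.$$
Apply this to (3) with the parameters (5), taking $\tau=\alpha^2/S$ and
$$c=\frac\rho s=\frac{b(\kappa+S)^2}{\kappa^2+bS}.$$
Then $1-c\tau=\kappa^2/(\kappa^2+bS)$ and $c(1-\alpha)^2/(1-c\tau)=b$. Hence
$$\mathbb E\,e^{\rho\|\mathbf w\|^2/2s}=e^{n\Psi(b)}\;\mathbb E\,e^{b(\|\mathbf x\|^2-n)/2}.\tag{16}$$
The last expectation equals one for a spherical dither. For a lattice dither it is bounded by Theorem 1.

**Lemma 3.** *If $\ell(\Lambda)\le\ell$, $0<b\le1$, and $\alpha,s,\rho$ are given by (5), then*
$$\mathbb E\,e^{\rho\|\mathbf w\|^2/2s}\le e^{n(\Psi(b)+\eta)}.\tag{17}$$

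Markov's inequality and (6) now give
$$\mathbb P(\|\mathbf w\|^2\ge ns)\le e^{-n(E_{\rm sp}(R_b)-\eta)}.$$
The event on the left is that of leaving the tangent sphere of [5].

### B. Random Coding and Expurgation

We use a standard ensemble of fine lattices [17], [3]. Fix $0<R<C-\ell$, write $R'=R+\ell$, and choose a prime $p\in[e^{nR},2e^{nR}]$. Let $\Lambda_c$ be generated by $\Lambda$ and a uniformly chosen nonzero element of $p^{-1}\Lambda/\Lambda$. Then $|\Lambda_c/\Lambda|=p$. Each $\mathbf v\in p^{-1}\Lambda\setminus\Lambda$ belongs to $\Lambda_c$ with probability $(p-1)/(p^n-1)\le p^{1-n}$.

For $a>0$ and $\mathbf t\in\mathbb R^n$, Jensen's inequality and $\mathbb E\mathbf u=0$ give
$$e^{-\|\mathbf v-\mathbf t\|^2/2a}\le e^{n/(2ap^2)}\,\mathbb E\,e^{-\|\mathbf v+\mathbf u/p-\mathbf t\|^2/2a}.$$
The cells $\mathbf v+\mathcal V/p$, for $\mathbf v\in p^{-1}\Lambda$, tile space. The expectations on the right therefore sum to $p^n(2\pi a)^{n/2}/\operatorname{vol}(\mathcal V)$. Using (2), we find that
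$$\mathbb E\sum_{\mathbf v\in\Lambda_c\setminus\Lambda}e^{-\|\mathbf v-\mathbf t\|^2/2a}\le3\,(a/e)^{n/2}e^{nR'}\tag{18}$$
for all $\mathbf t$, once $n$ exceeds a threshold that depends only on $a$ and $R$.

Take $a=s$ and $\mathbf t=\mathbf w$. Given $\mathbf w$, the probability of (4) over the ensemble is at most
$$3(s/e)^{n/2}e^{nR'}e^{\|\mathbf w\|^2/2s}.$$
For $b\le b_c$ we have $\rho\le1$, so this bound on a probability may be raised to the power $\rho$. By (17) and (6), the average error probability satisfies
$$\overline P_e\le3\exp\Big(-n\big[E_{\rm sp}(R_b)+\rho(R_b-R')-\eta\big]\Big).\tag{19}$$
Choosing $b$ so that $R_b=\max\{R',R_{\rm crit}\}$ makes the bracket equal to $E_r(R')-\eta$.

When $R'<R_{\rm II}$ we expurgate, in the manner of [18] and [5], by discarding the lattices for which $\Lambda_c\setminus\Lambda$ contains a short vector. Appendix II shows that some remaining lattice has
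$$P_e\le A\exp\Big(-n\Big[\tfrac S8e^{-2R'}-\tfrac12\log\big(1-\tfrac14e^{-2R'}\big)-\eta\Big]\Big),\tag{20}$$
where $A$ depends only on $S$ and $R'$. Comparing (19) and (20) with (7), we arrive at the main result.

**Theorem 2.** *Let $S>0$, $\ell>0$ and $0<R<C-\ell$. There are constants $A$ and $n_0$, depending only on these three numbers, with the following property. For every $n\ge n_0$ and every lattice $\Lambda\subset\mathbb R^n$ with unit second moment and shaping loss at most $\ell$, there are a nested lattice code $\Lambda_c/\Lambda$ of rate at least $R$ and a scaling $\alpha$ for which closest coset decoding gives*
$$P_e\le A\,e^{-n[E_{\rm II}(R+\ell)-\eta(\ell)]}.$$

Letting $\ell$ tend to zero removes the covering condition from Proposition 1.

**Corollary 2.** *Every sequence of shaping lattices that is good for quantization attains $E_{\rm II}(R)$ for $0<R<C$. For $R_{\rm crit}\le R<C$, its best exponent is exactly $E_{\rm sp}(R)$.*

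*Proof.* The first claim follows from Theorem 2 and the continuity of $E_{\rm II}$.

For the second, fix $\zeta>0$. By Markov's inequality, with probability at least $\zeta/(1+\zeta)$ the dither produces a codebook of average power at most $1+\zeta$. At least the same fraction of its codewords then have power at most $(1+\zeta)^2$. Apply Shannon's sphere-packing bound [1] to these codewords, and let $\zeta\to0$. ∎

### C. A Hard Power Constraint

Goodness for covering also keeps every transmitted vector essentially within the power constraint. Without it, the transmitter can enforce the constraint by clipping, that is, by sending $\mathbf x\min\{1,\sqrt n/\|\mathbf x\|\}$ in place of $\mathbf x$. Theorem 2 used (14) only for $b\le1$. At moderate SNR, the remaining range of $b$ absorbs the clipping noise.

**Corollary 3.** *Let $S\le17$, and let $\{\Lambda_n\}$ be good for quantization. The clipped scheme, in which every transmitted vector has energy at most $n$, attains $E_r(R)$ for $0<R<C$.*

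The proof is given in Appendix III.

## V. The Mod-$\Lambda$ Error Exponent at Vanishing Rate

At rate zero the AWGN exponent is $S/4$ [1], and $E_{\rm II}(0)$ is strictly smaller. It equals $E_r(0)$ for $S\le8/3$ and $S/8+\frac12\log\frac43$ otherwise. In [5] this gap is traced to the minimum distance of lattices.

The closest coset decoder, however, is affected only by distances between *different* cosets. These can be large even when $\Lambda$ has many short vectors. They cannot exceed $r_{\rm cov}$, which suggests using a lattice that covers poorly.

Let $q$ be a prime, and for $0\le k<q$ let
$$A[k]=\Big\{\mathbf j-\tfrac kq\mathbf 1:\ \mathbf j\in\mathbb Z^q,\ \textstyle\sum_ij_i=k\Big\}.$$
Here $A[0]$ is the root lattice $A_{q-1}$. The sets $A[k]$ are cosets of it, and they add according to $k$ modulo $q$.

**Proposition 3** ([19, Ch. 21])**.** *A uniform point of the Voronoi region of $A_{q-1}$ has mean squared norm $(q-1)(q+2)/(12q)$.*

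Let $\omega(k)=k(q-k)/q$. A vector of $A[k]$ has squared norm $\omega(k)+\sum_ij_i(j_i-1)$. Thus, for $\beta\ge1$,
$$\sum_{\mathbf v\in A[k]}e^{-\beta\|\mathbf v\|^2}\le e^{-\beta\omega(k)}\Big(\sum_{j\in\mathbb Z}e^{-j(j-1)}\Big)^q\le3^qe^{-\beta\omega(k)}.\tag{21}$$
The average of $\omega(k)$ is $\bar\omega=(q^2-1)/(6q)$. For large $q$ this is nearly twice the mean squared norm in Proposition 3. Two random points of a sphere give the same ratio of squared distance to energy.

Choose $L$ with $L^2\ge\max\{12,8/S\}$, and set
$$\beta=\frac{SL^2}8,\qquad P_0=\frac{L^2(q-1)(q+2)}{12q},\qquad T=\lfloor n/P_0\rfloor-1.$$
Since $P_0>q-1$, we have $T(q-1)<n$. Let $\Lambda$ be the direct sum of $T$ copies of $LA_{q-1}$ and a cubic lattice in the remaining dimensions. Scale the cubic lattice to carry the remaining energy $n-TP_0>0$, so that $\Lambda$ has unit second moment.

Fix $0<\zeta<1$. We have $0\le\omega(k)\le q/4$ and $\bar\omega\ge q/8$. By Hoeffding's inequality, a uniform word of $\mathbb F_q^T$ satisfies
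$$\sum_{t=1}^T\omega(k_t)>(1-\zeta)T\bar\omega\tag{22}$$
except with probability at most $e^{-T\zeta^2/2}$. A random generator matrix and a union bound then give a linear code of dimension $\lfloor T\zeta^2/(4\log q)\rfloor$ whose nonzero words all satisfy (22).

Form the union of the cosets $LA[k_1]\times\dots\times LA[k_T]$ over this code, and let $\Lambda_c$ be its direct sum with the cubic lattice. The rate tends to $\zeta^2/(4P_0)>0$.

Take $\alpha=1$, so that $\mathbf w=\mathbf z$. The cubic summand has no effect on the decision. Each competing vector $\mathbf v$ in the other summand causes an error with probability at most $e^{-S\|\mathbf v\|^2/8}$. By (21) and (22),
$$P_e\le e^{T\zeta^2/4}\,3^{qT}\,e^{-\beta(1-\zeta)T\bar\omega}.$$
The exponent is therefore at least
$$(1-\zeta)\,\frac S4\cdot\frac{q+1}{q+2}-\frac{q\log3+\zeta^2/4}{P_0}.$$
Choosing $\zeta$ small, $q$ large, and then $L$ large proves the following.

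**Theorem 3.** *For every $S>0$ and $E<S/4$, there are a rate $R>0$ and a sequence of nested lattice codes, with Voronoi shaping of unit second moment, that attain the exponent $E$ at rate $R$.*

These lattices put almost no power into a constant fraction of the dimensions, so they are good for neither quantization nor covering. They meet the power constraint only on average over the dither.

It is conjectured in [5] that the mod-$\Lambda$ channel cannot attain the AWGN expurgated exponent at all rates. Theorem 3 does not decide this, since it concerns only the limit $R\to0$. It does show that no gap remains in that limit when the shaping lattice may be chosen freely.

## VI. Conclusion

With power averaged over the dither, a nearly optimal second moment is enough to give a shaping lattice the error exponents previously derived from a nearly optimal covering radius.

Three questions remain. The first is whether the constant $\sqrt2$ in Corollary 1 can be lowered to $1$. The second is whether the penalty $O(\sqrt\ell)$ in Theorem 2 can be made linear in $\ell$. The third is over what range of rates a suitably chosen shaping lattice can exceed $E_{\rm II}(R)$.

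## Appendix I: Proof of (8)

We may assume that $\nu$ has a smooth positive density. Indeed, $\nu_h$ has such a density for $h>0$, and it satisfies $D(\nu_h)\le D(\nu)$. Both $W(\nu,\nu_h)$ and $W(\nu_1,\nu_{1+h})$ are at most $\sqrt{nh}$, so the general case follows as $h\to0$.

Write the density of $\nu_t$ as $e^{\phi_t}$, and let
$$H(t)=D(\nu_t),\qquad J(t)=\int\|\nabla\phi_t\|^2d\nu_t.$$
The heat equation states that the flow of the vector field $-\frac12\nabla\phi_t$ carries $\nu$ to $\nu_t$. As in [12], Minkowski's inequality gives
$$W(\nu,\nu_1)\le\frac12\int_0^1\sqrt{J(t)}\,dt.\tag{23}$$

We next repeat the computation of [14] on the torus. We have $\partial_t\phi_t=\frac12(\Delta\phi_t+\|\nabla\phi_t\|^2)$. Integration by parts gives $H'=-J/2$, $\int\Delta\phi_t\,d\nu_t=-J$, and
$$J'=-\int\Big(\tfrac12\Delta\|\nabla\phi_t\|^2-\langle\nabla\phi_t,\nabla\Delta\phi_t\rangle\Big)d\nu_t=-\int\|\operatorname{Hess}\phi_t\|_F^2\,d\nu_t\le-\frac{J^2}n.$$
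Hence $N=e^{-2H/n}$ satisfies $N'/N=J/n$ and $N''\le0$.

If $N(1)=N(0)$, then $J$ vanishes and (8) is trivial. Otherwise define $a>0$ by $N(1)/N(0)=1+1/a$, and let
$$k(t)=\log\frac{N(t)}{N(0)(1+t/a)}.$$
Then $k(0)=k(1)=0$, and $k\ge0$ on $[0,1]$ because $N$ is concave. Since $J/n=k'+1/(t+a)$, the inequality of arithmetic and geometric means gives
$$\sqrt{J/n}\le\frac12\Big(\sqrt{t+a}\,\frac Jn+\frac1{\sqrt{t+a}}\Big)=\frac1{\sqrt{t+a}}+\frac{\sqrt{t+a}}2\,k'(t).$$
The last term integrates to $-\frac14\int_0^1k(t)(t+a)^{-1/2}dt\le0$. Thus (23) yields
$$\frac{W(\nu,\nu_1)^2}n\le\big(\sqrt{1+a}-\sqrt a\big)^2=\frac{\sqrt{1+1/a}-1}{\sqrt{1+1/a}+1}=\tanh\frac{H(0)-H(1)}{2n}.$$
Since $H(1)\ge0$, this proves (8). ∎

## Appendix II: Derivation of (20)

Let $\delta=e^{-R'}$, and define $b$ by $\delta^2=4b/\kappa$. From (5), $e^{-2R_{\rm crit}}=2b_c/(1+b_c)$. The condition $0<R'<R_{\rm II}$ therefore gives $b_c<b<1/3$. We use the scaling (5) for this $b$.

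Call $\mathbf v\in\Lambda_c\setminus\Lambda$ *short* if $\|\mathbf v\|^2\le(n-4)\delta^2$. By (18) with $a=\delta^2$ and $\mathbf t=0$, the expected number of short vectors is at most $3e^{-2}<1/2$. So at least half of the ensemble has none.

Now set
$$a=\frac{4b}{\kappa^2+bS},\qquad\lambda=\frac{\kappa+S}4,\qquad\mu=\lambda-\frac1{2a}=\frac{b^2+bS-1}{8b}>0,$$
and note that $2a\lambda^2=\rho/2s$. The indicator that $\mathbf v$ satisfies (4) and is not short is at most
$$e^{\lambda(2\langle\mathbf w,\mathbf v\rangle-\|\mathbf v\|^2)+\mu(\|\mathbf v\|^2-(n-4)\delta^2)}=e^{-\mu(n-4)\delta^2}\,e^{\rho\|\mathbf w\|^2/2s}\,e^{-\|\mathbf v-2a\lambda\mathbf w\|^2/2a}.$$
Sum over $\mathbf v$, and average using (18) and (17). The result is at most $3e^{4\mu\delta^2}e^{-n(F-\eta)}$, where
$$F=\mu\delta^2-\tfrac12\log(a/e)-R'-\Psi(b).$$
Substituting $\mu\delta^2=\frac{bS}{2\kappa}+\frac{b-1}2$ and $R'=-\frac12\log(4b/\kappa)$ gives
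$$F=\frac{bS}{2\kappa}+\frac12\log\kappa=\frac{S\delta^2}8-\frac12\log\Big(1-\frac{\delta^2}4\Big).$$
Conditioning on the absence of short vectors at most doubles the average. This proves (20) with $A=6e^{4\mu\delta^2}$. ∎

## Appendix III: Proof of Corollary 3

Let $b\le b_c$, and write $\|\mathbf x\|=(1+h)\sqrt n$. With clipping, the term $(1-\alpha)\mathbf x$ in (3) becomes $(1-\alpha)\tilde{\mathbf x}$. Here $\tilde{\mathbf x}=\mathbf x$ if $h\le0$, and otherwise
$$\|\tilde{\mathbf x}\|=\Big(1+\frac h{1-\alpha}\Big)\sqrt n.$$
The derivation of (19) uses the noise only through (16) and (17). It therefore suffices to show that
$$\mathbb E\,e^{b(\|\tilde{\mathbf x}\|^2-n)/2}\le e^{o(n)}.$$

By (15), $h\le\sqrt2-1+o(1)$, so $h\le3/7$ for large $n$. Also $b/(1-\alpha)=\rho\le1$ and $1/(1-\alpha)\le1+S\le18$. For $0<h\le3/7$ we obtain
$$\frac b2\big(\|\tilde{\mathbf x}\|^2-n\big)\le n(h+9h^2)\le n(4h+2h^2)=2\big(\|\mathbf x\|^2-n\big).$$
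For $h\le0$ the left side is nonpositive. Since $\|\mathbf x\|^2-n\le2n$, it follows for every $b'\in(0,4)$ that
$$\mathbb E\,e^{b(\|\tilde{\mathbf x}\|^2-n)/2}\le1+e^{(4-b')n}\,\mathbb E\,e^{b'(\|\mathbf x\|^2-n)/2}.$$
By (14), the last expectation is at most $e^{o(n)}$. Letting $b'\to4$ completes the proof. ∎
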